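\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tp}{\operatorname{top}}

\begin{document}

\mainmatter
\title{Short Proofs for Black-Box Transformations in Downward-Closed Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Short Proofs for Black-Box Transformations}
\authorrunning{}
\institute{}
\maketitle

\begin{abstract}
Can query access to an allocation algorithm be turned, in polynomial time, into a monotone rule that keeps a constant fraction of the algorithm's welfare at every input? For downward-closed single-parameter environments with $n$ agents, Suksompong showed that the answer is yes if there are constantly many possible values with consecutive ratios $\Omega(n)$, and no if two possible values $l<h$ have ratio $O(n^\alpha)$ for some $\alpha<1$. We give simpler proofs of both statements. The transformation maximizes a single score, whatever the number of values. The impossibility follows from three expectation bounds at one random input. It covers randomized adaptive transformations with feasibility queries directly, even if monotonicity and the welfare guarantee are required only in expectation.
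\end{abstract}

\section{Introduction}

An allocation algorithm is of use in an auction only if the agents have reason to report their values correctly. When each agent has a single private value, this amounts to monotonicity: bidding more must never get an agent less. A black-box transformation tries to enforce monotonicity on an arbitrary algorithm by querying it at polynomially many inputs, while losing little welfare.

Chawla et al.~\cite{CIL} proved that this cannot be done under general feasibility constraints. Suksompong~\cite{S} studied \emph{downward-closed} constraints, under which the transformation may withdraw service from any agent. His main theorem concerns transformations that keep a constant fraction of the welfare at every input, and it has two halves. They do not exist if two possible values $l<h$ have ratio $O(n^\alpha)$ with $\alpha<1$, where $n$ is the number of agents \cite[Theorems 2 and 3]{S}. They do exist if there are constantly many values with consecutive ratios $\Omega(n)$ \cite[Theorems 5 and 9]{S}. In this paper, we give a short, self-contained proof of each half.

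\subsection{Our results}

In Section~\ref{sec:neg}, we prove the negative half (Theorem~\ref{thm:neg}). The proof in \cite{S} follows the transformation along a long chain of inputs, and it hides a special input and a special allocation by two separate comparisons of binomial coefficients. It is carried out for deterministic non-adaptive transformations and a constant ratio, and then extended in outline. We instead run the transformation at one random input. Monotonicity is used once, there is no chain, and a single union bound handles both kinds of queries. Adaptivity, randomization and growing ratios need no separate treatment. The argument also rules out transformations whose guarantees hold only in expectation.

In Section~\ref{sec:pos}, we prove the positive half (Theorem~\ref{thm:pos}). The transformation in \cite{S} has four steps for two values, six steps for three values, and $O(k^2)$ steps for $k$ values; beyond two values, checking monotonicity is left to the reader. Ours is one maximization for every constant $k$, and its monotonicity is one line of inequalities. Like the transformations in \cite{S}, it is stated for binary allocations, in which each agent is either served or not.

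Theorems~\ref{thm:neg} and~\ref{thm:pos} are the promised simplification. Two complements, on which they do not depend, cover the rest of the original statements. First, \cite[Theorem 9]{S} adds that if consecutive ratios exceed $n$, full welfare can be kept at a $1/((k-1)n)$ fraction of the inputs. We prove this, again for binary allocations (Theorem~\ref{thm:full}). Second, the definitions in \cite{S} permit real amounts of service, although its constructions do not treat them. We show that both halves of the main theorem hold for nonnegative real amounts as well (Section~\ref{sec:real}).

\subsection{Related work}

We know of no earlier proof of the theorem other than that of \cite{S}, and we keep several of its ideas. On the negative side, these are to reveal a hidden allocation only at hard-to-guess inputs, in the tradition of \cite{CIL}, and to make small sets feasible so that feasibility queries reveal nothing. On the positive side, they are to borrow allocations from nearby inputs and to serve only the agents of highest value.

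The closest later work is by Banihashem et al.~\cite{BHL}. They prove an additive loss in expected welfare under the uniform prior on the values $\{1/2,1\}$, in a model without feasibility queries. Three devices in our lower bound appear in their proof: planting many hidden groups, averaging the monotonicity constraints, and handling adaptivity by deleting one group from the oracle. Their work builds on the hidden-set lower bounds of Gergatsouli et al.~\cite{GLT}. Both papers measure welfare under a known prior, and our results do not answer their open question about that benchmark.

Maximizing a quantity minus a multiple of the distance, as our transformation does, is familiar from McShane's Lipschitz extension formula~\cite{McS}. The checksum in Theorem~\ref{thm:full} is a variant of that of Varshamov and Tenengolts~\cite{VT}.

\section{Preliminaries}

There are $n$ agents, whose values lie in a known set $V$ of positive reals that may depend on $n$. An \emph{input} is a vector $v\in V^n$, and $d(u,v)$ is the Hamming distance between inputs. To \emph{raise} or \emph{lower} agent $i$ is to increase or decrease $v_i$ strictly, leaving the other coordinates alone. Until Section~\ref{sec:real}, an \emph{allocation} is a set $S\subseteq[n]$ of served agents, with \emph{welfare} $v(S)=\sum_{i\in S}v_i$. The family $\F$ of feasible allocations is closed under taking subsets.

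\paragraph{Algorithms} An \emph{algorithm} is any function $\A:V^n\to\F$. We call $(\A,\F)$ an \emph{instance}.

\paragraph{Transformations} A \emph{transformation} $\T$ receives an input $v$, queries $\A$ at inputs of its choice, and returns an allocation $\T(v)$. On every instance, this allocation must belong to $\F$. In the negative result, $\T$ may be randomized and adaptive, and it may also ask whether a set belongs to $\F$. In the positive results, $\T$ is deterministic and non-adaptive, and it queries only $\A$.

\paragraph{Properties of transformations} We call $\T$ \emph{monotone} if, on every instance, raising agent $i$ never decreases $\Pr[i\in\T(v)]$. This is the condition for truthful payments to exist~\cite{My}. We say that $\T$ \emph{preserves a fraction $c$ of the welfare} if $\E[v(\T(v))]\ge c\,v(\A(v))$ for every instance and every input. Here probabilities and expectations are over the coins of $\T$. If this holds for a constant $c>0$, then $\T$ is \emph{constant-fraction welfare-preserving}.

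\section{Negative Results}
\label{sec:neg}

In this section, we show that two values with a polynomially sublinear ratio already rule out a transformation.

\begin{theorem}
\label{thm:neg}
Suppose that $V$ contains values $l<h$ with $h/l\in O(n^\alpha)$ for some $\alpha\in[0,1)$. Then no transformation making polynomially many queries to $\A$ and $\F$ is both monotone and constant-fraction welfare-preserving, even if it is randomized and adaptive.
\end{theorem}

The idea is as follows. We hide a few large feasible sets, each of which contains $\mu$ high-valued agents on average. To see a set, the transformation has to guess which of the high-valued agents belong to it. It can therefore use only those sets in which they are far fewer than $\mu$. On the other hand, a monotone rule serves at least its share of high-valued agents. Serving few of them forces it to serve few agents altogether.

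\begin{proof}
Scale the values so that $l=1$. Suppose that $\T$ is monotone, preserves a fraction $c>0$ of the welfare, and makes at most $n^q$ queries. Fix $\beta\in(\alpha,1)$ and an integer $s>(q+1)/(1-\beta)$, and put
\[
\mu=4s/c,\qquad r=\lceil e^\mu\rceil,\qquad m=\lceil n^\beta\rceil .
\]
Thus $s,\mu,r$ are constants and $h=o(m)$. Throughout, $n$ is sufficiently large.

Fix disjoint blocks $B_1,\dots,B_r$ of $b=\lfloor n/r\rfloor$ agents each, and make the following choices independently.
\begin{itemize}
\item For each $j$, let $C_j$ be a uniformly random $m$-subset of $B_j$. Write $C=\bigcup_jC_j$.
\item Put each agent into a set $H$ with probability $p=\mu/m$.
\end{itemize}
Let $v$ be the input that equals $h$ on $H$ and $l$ elsewhere. Let $u$ be the input that equals $h$ on $H\setminus C$ and $l$ elsewhere. The instance is as follows.
\begin{itemize}
\item A set is feasible if it has fewer than $s$ members or is contained in some $C_j$.
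\item $\A(w)=C_j$ for the first $j$ such that $w$ agrees with $u$ on $B_j$. If there is no such $j$, then $\A(w)=\emptyset$.
\end{itemize}
Note that the instance depends only on $C$ and $H\setminus C$. Let $X=\T(v)$. Expectations below are over all the random choices, including the coins of $\T$.

\medskip\noindent\emph{Step 1: The welfare must be large.}
If $H$ misses some $C_j$, then $v$ agrees with $u$ on $B_j$, so $\A(v)$ serves $m$ agents. The probability that $H$ meets every $C_j$ is $(1-(1-p)^m)^r$, which tends to $(1-e^{-\mu})^r\le 1/e$. Hence
\begin{equation}
\label{eq:large}
\E[v(X)]\ge c\,\E[v(\A(v))]\ge cm/2 .
\end{equation}

\noindent\emph{Step 2: Few high-valued agents are served.}
Let $E_j$ be the event that $X\subseteq C_j$ and $|X\cap H|\ge s$. Run $\T$ a second time, with the same input $v$ and the same coins, on the instance obtained by omitting the index $j$ from the definitions of $\F$ and $\A$. This run is determined by $H$, the coins, and the sets $C_{j'}$ with $j'\ne j$. It is therefore independent of $C_j$.

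If $E_j$ occurs, then $X$ is infeasible in the second instance. The two runs then have different outputs, so the two instances disagree on some query of the second run. If this is a feasibility query $S$, then $S\subseteq C_j$ and $|S|\ge s$. If it is a query $w$ to the algorithm, then $w$ agrees with $u$ on $B_j$. In that case the set $S=\{i\in B_j:w_i\ne v_i\}$ equals $H\cap C_j$, and again $S\subseteq C_j$ and $|S|\ge s$.

So each query of the second run names a set $S$, independently of $C_j$, and $E_j$ requires some named set of size at least $s$ to lie in $C_j$. For a fixed set, this has probability at most $(m/b)^s$. By the choice of $s$,
\[
\Pr[E_j]\le n^q(m/b)^s=o(1/n).
\]
If none of the events $E_j$ occurs, then $|X\cap H|\le s-1$ because $X$ is feasible. Thus
\begin{equation}
\label{eq:few}
\E|X\cap H|\le s-1+nr\cdot o(1/n)\le s .
\end{equation}

\noindent\emph{Step 3: Few agents are served.}
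Condition on $C$, take $i\in C$, and condition also on the values of all agents other than $i$. This fixes the instance, while $v_i$ still equals $h$ with probability $p$. By monotonicity, under this conditioning,
\[
\Pr[i\in X\cap H]=p\Pr[i\in X\mid v_i=h]\ge p\Pr[i\in X].
\]
Averaging, summing over $i\in C$, and using \eqref{eq:few}, we get $\E|X\cap C|\le s/p=cm/4$. Feasibility gives $|X\setminus C|<s$. Therefore
\[
\E[v(X)]\le\E|X|+h\,\E|X\cap H|\le cm/4+s+hs=(c/4+o(1))\,m,
\]
which contradicts \eqref{eq:large}. \qed
\end{proof}

Another reading of ``randomized'' asks only that, on each instance, the coins yield a monotone rule preserving a fraction $c$ with probability at least a constant $\delta>0$. The proof covers this too: in Steps 1 and 3, replace $X$ by $\emptyset$ for the other coin outcomes, and use $c\delta$ in place of $c$ throughout.

\section{Positive Results}
\label{sec:pos}

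In this section, $V=\{a_1<\dots<a_k\}$, where $k\ge2$ is a constant. Agent $i$ has \emph{level} $j$ at $v$ if $v_i=a_j$. Let $\tp_v(S)$ be the largest level of a member of $S$, with $\tp_v(\emptyset)=0$. The members of $S$ at this level are its \emph{top agents}.

\subsection{Any constant number of values}

When the values are far apart, the top agents of an allocation carry a constant fraction of its welfare, so it is enough to serve them. To choose the allocation, we reward a high top level and charge for the distance to the query that produced it. Raising a top agent then gains more than any change of distance can offset.

\begin{theorem}
\label{thm:pos}
Suppose that $a_{j+1}/a_j\ge\kappa n$ for all $j<k$, where $\kappa>0$ is a constant. For binary allocations, there is a polynomial-time monotone transformation that preserves a fraction $\kappa/(1+\kappa)$ of the welfare.
\end{theorem}

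\begin{proof}
Given $v$, choose an input $u$ that maximizes the score
\[
\sigma_v(u)=3\tp_v(\A(u))-d(u,v),
\]
breaking ties by a fixed order. Serve the top agents of $\A(u)$ at $v$. This is feasible by downward-closedness. Since $\sigma_v(v)\ge0$, every maximizer is within distance $3k$ of $v$, so $O(n^{3k})$ non-adaptive queries suffice.

\medskip\noindent\emph{Monotonicity.}
Suppose that $i$ is served at $v$, and let $w$ be obtained by raising $i$. Let $u$ and $u'$ be the inputs chosen at $v$ and $w$. Raising $i$ increases the top level of $\A(u)$, and it changes each distance by at most $1$. Hence
\begin{equation}
\label{eq:mono}
\sigma_w(u')\ \ge\ \sigma_w(u)\ \ge\ \sigma_v(u)+2\ \ge\ \sigma_v(u')+2 .
\end{equation}
Distance accounts for at most $1$ of this gain in the score of $u'$, so the top level of $\A(u')$ has increased as well. Only the value of $i$ has changed. Thus $i$ is a top agent of $\A(u')$ at $w$, and it is served.

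\medskip\noindent\emph{Welfare.}
We may assume that $\A(v)\ne\emptyset$. Let $u$ be chosen at $v$, and let $t=\tp_v(\A(u))$. Since $\sigma_v(u)\ge\sigma_v(v)$, either $u=v$ or $t>\tp_v(\A(v))$. In both cases some agent of value $a_t$ is served, and every unserved member of $\A(v)$ has level below $t$, hence value at most $a_t/(\kappa n)$. It follows that $v(\A(v))\le v(\T(v))+a_t/\kappa\le(1+1/\kappa)\,v(\T(v))$. \qed
\end{proof}

\subsection{Full welfare at many inputs}

The same score yields the additional guarantee in \cite[Theorems 6 and 9]{S}. We group the inputs into small cells and stop charging for distance within a cell. At an input that cannot leave its cell by raising one agent, nobody then has to be dropped.

\begin{theorem}
\label{thm:full}
Suppose that $a_{j+1}/a_j\ge n$ for all $j<k$. For binary allocations, there is a polynomial-time monotone transformation that preserves half of the welfare at every input, and the full welfare at no less than a $1/((k-1)n)$ fraction of the inputs.
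\end{theorem}

\begin{proof}
We first construct the cells, identifying values with their levels. Let $p$ be the largest integer with $p\le n$ and $p\equiv1\pmod{(k-1)!}$. Give each $y\in[k]^{p-1}$ the checksum
\[
\Bigl(\ \sum_i y_i\bmod(k-1),\ \ \sum_i i\,y_i\bmod p\ \Bigr).
\]
Let $K$ be the set of vectors with a most frequent checksum; such a checksum can be found by dynamic programming. The \emph{star} of $y$ consists of $y$ and the vectors obtained from it by raising one coordinate.

The stars of the members of $K$ are disjoint. Indeed, raising coordinate $i$ by $\delta\in[k-1]$ shifts the checksum by $(\delta,\delta i)$. As $\delta$ is invertible modulo $p$ and $0<i<p$, this shift is nonzero, and it determines first $\delta$ and then $i$.

For each $y\in K$, form a cell from the inputs whose first $p-1$ coordinates lie in the star of $y$. Every remaining input is a cell by itself. Each cell has Hamming diameter at most $(k-1)!+2$. Call an input an \emph{anchor} if its first $p-1$ coordinates form a member of $K$. At least a $1/((k-1)n)$ fraction of the inputs are anchors, and raising one agent at an anchor does not change the cell.

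Now use the score of Theorem~\ref{thm:pos}, with $d$ replaced by the distance in the graph obtained from the Hamming graph by contracting each cell. Break ties in favor of larger $v(\A(u))$, and then by a fixed order. Write $W(v)=\A(u)$ for the allocation chosen at $v$, and return
\[
\T(v)=\{i\in W(v):\ i\in W(w)\text{ for every $w$ obtained from $v$ by raising $i$}\}.
\]
This rule is feasible and monotone by definition. Since cells have constant diameter, it needs only the inputs within constant Hamming distance of $v$. The new distance still changes by at most $1$ when an agent is raised. So the argument at \eqref{eq:mono} applies, and $\T(v)$ contains the top agents of $W(v)$. These carry at least half of $v(W(v))$.

Next, $v(W(v))\ge v(\A(v))$. If $W(v)$ has a higher top level than $\A(v)$, this follows from $a_{j+1}\ge na_j$. Otherwise $v$ itself has maximum score, and it follows from the tie-breaking rule.

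It remains to show that $\T(v)=W(v)$ when $v$ is an anchor. Raise any $i\in W(v)$; no distance changes. The input chosen at $v$ loses no score, and its allocation strictly gains welfare. An input whose allocation omits $i$ keeps both its score and its welfare, so it cannot be chosen. Hence the new choice also contains $i$. \qed
\end{proof}

\subsection{Real amounts of service}
\label{sec:real}

Finally, let allocations be vectors $x\in\mathbb{R}_{\ge0}^n$ with welfare $v\cdot x$, and let $\F$ be closed under decreasing coordinates. Monotonicity now refers to the expected amount that an agent receives. We say that agent $i$ \emph{contributes} $v_ix_i$.

Theorem~\ref{thm:neg} carries over at once. Given a transformation for real amounts and a binary instance, declare a vector in $[0,1]^n$ feasible if its support is feasible. When the transformation returns $x$, serve each agent $i$ with probability $x_i$. This gives a binary transformation with the same guarantees in expectation.

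The positive half needs a separate argument, because a top agent may now receive a negligible amount.

\begin{theorem}
\label{thm:real}
Suppose that $a_{j+1}/a_j\ge\kappa n$ for all $j<k$, where $\kappa>0$ is a constant. For nonnegative real amounts, there is a polynomial-time, monotone, constant-fraction welfare-preserving transformation.
\end{theorem}

\begin{proof}
We may assume that $\kappa\le1$. For $j\in[k]$, let
\[
\gamma_j=(\kappa/4)^j/k,\qquad g_j(v)=\max\{v\cdot\A(u):d(u,v)\le2(k-j)\},
\]
so that $g_1(v)\ge\dots\ge g_k(v)=v\cdot\A(v)$. A \emph{$j$-witness} for $v$ is an allocation $\A(u)$ with $d(u,v)\le2(k+j)$ in which the agents of level $j$ contribute at least $\gamma_jg_j(v)$ in total at $v$. An allocation attaining $g_1(v)$ is a $j$-witness for some $j$.

Let $j=L(v)$ be the largest index for which $v$ has a witness, and choose a $j$-witness by a fixed order. Obtain $y(v)$ from it by keeping only the agents of level $j$ who contribute at least $\gamma_jg_j(v)/(2n)$ each. Then
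\begin{equation}
\label{eq:y}
v\cdot y(v)\ge\gamma_jg_j(v)/2\ge(\gamma_k/2)\,v\cdot\A(v).
\end{equation}

\noindent\emph{Claim.} Suppose that $y_i(v)>0$ and $d(v,z)\le2$, where $z_i=a_t>v_i$ and $z\le v$ in all other coordinates. Then $z$ has a $t$-witness in which $i$ alone contributes at least $\gamma_tg_t(z)$. In particular, $L(z)>L(v)$.

\medskip
To see this, let $j=L(v)$, so that $v_i=a_j$ and $j<t$. Let $x$ attain $g_t(z)$. If $z_ix_i\ge g_t(z)/2$, then $x$ is the required witness. Otherwise $g_j(v)\ge v\cdot x\ge g_t(z)/2$, because $x$ is returned within distance $2(k-t)+2\le2(k-j)$ of $v$. The witness chosen for $v$ then works. It is returned within distance $2(k+j)+2\le2(k+t)$ of $z$, and
\[
z_i\,y_i(v)\ge\kappa n\cdot\gamma_jg_j(v)/(2n)\ge(\kappa/4)\,\gamma_jg_t(z)\ge\gamma_tg_t(z).
\]
This proves the claim.

Say that $i$ is \emph{owed} at $w$ if $y_i(v)>0$ for some $v$ obtained from $w$ by lowering $i$. At most one agent is owed at $w$. Indeed, if two were owed, through $v$ and $v'$, the claim would give $L(v)<L(v')<L(v)$.

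If nobody is owed at $w$, return $y(w)$. If $i$ is owed, serve only $i$, with the amount
\[
M_i(w)=\max\{\A(u)_i:\ u\text{ differs from $w$ in at most $4k$ coordinates other than $i$}\}.
\]
The output is feasible, and it is computed from the queries within distance $4k+1$ of $w$. Its welfare is at least $(\gamma_k/2)\,w\cdot\A(w)$, by \eqref{eq:y} in the first case and by the claim with $z=w$ in the second.

For monotonicity, note that $M_i(w)$ does not depend on $w_i$ and that $i$ never receives more than this amount. If $i$ receives a positive amount and is then raised, it is owed at the new input, where it receives exactly $M_i(w)$. \qed
\end{proof}

\begin{thebibliography}{9}

\bibitem{BHL}
Banihashem, K., Hajiaghayi, M.T., Lucier, B.: Query lower bounds for black-box dominant-strategy truthful reductions. arXiv:2612.35189 (2026)

\bibitem{CIL}
Chawla, S., Immorlica, N., Lucier, B.: On the limits of black-box reductions in mechanism design. In: Proceedings of the 44th ACM Symposium on Theory of Computing (2012). Preprint: arXiv:1109.2067

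\bibitem{GLT}
Gergatsouli, E., Lucier, B., Tzamos, C.: The complexity of black-box mechanism design with priors. In: Proceedings of the 20th ACM Conference on Economics and Computation (2019). arXiv:1906.10794

\bibitem{McS}
McShane, E.J.: Extension of range of functions. Bulletin of the American Mathematical Society 40, 837--842 (1934)

\bibitem{My}
Myerson, R.B.: Optimal auction design. Mathematics of Operations Research 6(1), 58--73 (1981)

\bibitem{S}
Suksompong, W.: On black-box transformations in downward-closed environments. arXiv:1707.00230 (2017)

\bibitem{VT}
Varshamov, R.R., Tenengolts, G.M.: Codes which correct single asymmetric errors (in Russian). Avtomatika i Telemekhanika 26(2), 288--292 (1965)

\end{thebibliography}

\end{document}
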